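# Robust Reinforcement Learning under State Corruption Cannot Avoid Batching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maity and Mitra showed that storing batches of data lets tabular Q-learning tolerate Huber corruption with a bias that does not depend on coverage. They asked whether this extends to function approximation, and whether a compact summary can replace the batches. We prove that the first extension is possible and that it is incompatible with the second.

In a $d$-dimensional linear MDP with concentrability $C$, a learner that stores $\tilde O(Cd)$ samples attains a bias free of both $C$ and $d$ at any constant corruption rate. However, for every $\eta>0$, a learner with $C^{1-\eta}$ bits of memory needs $d^{\Omega(\log C)}$ samples to achieve any nontrivial error. The same threshold, with $1/\lambda_{\min}$ in place of $C$, arises in *tabular* MDPs when one trajectory is observed through a corrupted state sensor. In both settings, the memory needed for sample-efficient robust learning can exceed every polynomial in the number of model parameters. The lower bounds are unconditional.

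## I. Introduction

Most reinforcement learning (RL) algorithms can forget their data. Q-learning keeps a table, model-based methods keep transition counts, and least-squares methods keep a Gram matrix. Poor coverage increases the number of samples they read, but it barely affects the size of what they keep.

**The Setting.** Maity and Mitra [1] study feedback that an adversary may overwrite at random times. Their algorithm, `BR-Async-Q`, has a corruption bias that does not grow as the smallest visitation probability $\lambda_{\min}$ shrinks. It stores batches of more than $1/\lambda_{\min}$ samples, and its analysis covers tabular MDPs with independently sampled transitions. They propose two next steps: compact memory and function approximation. We ask: *once we leave the tabular, independent-sample setting, does robustness itself force a learner to keep its data?*

**Related Work.** Reward corruption in asynchronous Q-learning is studied in [2]. If the adversary chooses which samples to corrupt, the bias in linear MDPs must grow with the dimension [3]. Randomly timed corruption instead resembles uniformly small misspecification. Amortila, Cao and Krishnamurthy [4] showed that such misspecification need not be amplified by concentrability, using tests on regions where two predictors disagree. None of these works gives a memory lower bound. For several standard problems of robust statistics, nearly linear memory is known to suffice [5].

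Our lower bounds build on the method of Raz [6] and Garg, Raz and Tal [7]. For noisy parities, the memory required grows as the bias of *every* label tends to zero [8]–[10]. Those results do not cover our instances, whose informative labels have constant bias but are rare. For uncorrupted linear regression, the relevant memory scale is quadratic in the dimension [11]. See [12]–[14] for other planted and high-dimensional problems. Our contributions are the following.

• **Algorithmic Contribution.** In Section IV, we give a batch learner for linear MDPs with heavy-tailed rewards and joint reward and state corruption. Its bias has no dependence on coverage or dimension (Theorem 2).

• **Theoretical Contribution.** Our main results, Theorems 3 and 4, show that such batches cannot be compressed. Reducing the memory by any fixed power of the coverage parameter makes the sample complexity superpolynomial in that parameter. To our knowledge, these are the first results in which corruption forces an RL algorithm to use memory nearly as large as its data set.

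## II. Background and Problem Formulation

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,R,\gamma)$ with $\gamma\in(0,1)$. Rewards have mean $R(s,a)$ and second moment at most $\sigma^2$. For a policy $\nu$, write $Q(s,\nu)=\sum_a\nu(a|s)Q(s,a)$ and
$$(\mathcal T^\nu Q)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}Q(s',\nu).$$
The value functions $V^\nu,Q^\nu,V^*,Q^*$ have their usual meaning. Let $\rho^\nu$ be the normalized discounted state-action occupancy of $\nu$ from a given start state $s_0$.

Data come from a behavior policy $\mu$ with $\mu(a|s)>0$ everywhere.

**Assumption 1.** The chain induced by $\mu$ is irreducible and aperiodic.

Let $\pi$ be its stationary distribution. Put $\lambda(s,a)=\pi(s)\mu(a|s)$ and $\lambda_{\min}=\min\lambda$. The *concentrability* of a policy $\nu$ is $C_\nu=\max\rho^\nu/\lambda$.

For function approximation, we use linear MDPs [15].

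**Assumption 2.** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, the function $R$ and all functions $\mathcal P(s'|\cdot)$ belong to $\mathcal L:=\{\phi^\top v:v\in\mathbb R^d\}$.

**Corrupted Observation Models.** We consider two models.

*Model I (independent transitions)* is the model of [1]. The pairs $(s_t,a_t)\sim\lambda$ are independent and observed exactly. The reward and next state are replaced by adversarial values with probabilities $\varepsilon_{\mathcal R}$ and $\varepsilon_{\mathcal Y}$, respectively. The two corruption coins at one step may be correlated. Coins are independent across steps and independent of the clean data.

*Model II (one trajectory)* runs the chain under $\mu$. Here each next state is also a current state, so trusting current states would undo every corruption one step later. The learner therefore sees one reading $\tilde s_t$ of each state. Independently with probability $\varepsilon$, the adversary chooses this reading, knowing the past and $s_t$. Otherwise $\tilde s_t=s_t$. Actions and rewards are observed exactly.

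**Memory-Bounded Learners.** An *$m$-bit learner* keeps a state $M_t\in\{0,1\}^m$, computed from $t$, $M_{t-1}$, the $t$-th observation and a random seed. Its output is any function of $M_T$ and the seed. Computation, seed length and output size are unrestricted. The learner may know the family from which the MDP is drawn.

**Problem 1.** How much memory is needed to attain a corruption bias independent of coverage, using a number of samples polynomial in the model size and the coverage parameter?

**Challenges.** The usual memory lower bound argues that a small memory cannot hold enough information about the unknown parameter. Our learners may have room for many copies of the whole model. They also occasionally receive highly informative samples. We must show that they cannot recognize those samples in time to keep them.

## III. A Memory Lower Bound for Rare Signals

Both lower bounds reduce to one planted problem, encoded in the style of planted constraint satisfaction [16]. Fix integers $w\ge10$ and $K\ge10^w$. Let $n,k$ and $L=wk$ be positive integers with
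$$K^k\ge n^3,\qquad L\le n^{1/4}.\tag{1}$$

A *cell* is an element of $[L]\times[n]$. A *secret* $\theta$ assigns an element of $\mathbb Z_K$ to each cell. A *query* $z=(i,c)\in[n]^L\times\mathbb Z_K^L$ guesses the value $c_h$ for each of its $L$ cells $(h,i_h)$. Its *error vector* $e=e(\theta,z)$ has entries
$$e_h=c_h-\theta(h,i_h).$$
We write $|e|$ for the number of nonzero entries.

Expand $g:\mathbb Z_K^L\to\mathbb R$ in characters as $g=\sum_\xi\hat g(\xi)\chi_\xi$. Call $g$ a *rare signal* if:

- **(G1)** $\hat g(\xi)=0$ whenever $|\xi|<k$;
- **(G2)** $|g(e)|\le5^LK^{2k-|e|}$ for every $e$.

Let $\mathsf p$ be a distribution on a finite label set. Let $u$ have mean zero under $\mathsf p$, with $|u|\le K$. Suppose that
$$\ell_\theta(z,y):=1+g(e)u(y)\in[0,K].\tag{2}$$
Under the *planted law* $\mathbb P$, the secret is uniform, and the samples $(z_t,y_t)$ are i.i.d. given the secret. Each query is uniform, and its label has law $\mathsf p(y)\ell_\theta(z,y)$. The *null law* $\mathbb P_0$ is the same except that labels have law $\mathsf p$, so the samples are independent of $\theta$.

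**Theorem 1 (Rare signals).** Suppose (1) and (2) hold, $g$ is a rare signal, and $n\ge n_0(w,K)$. Consider an $m$-bit learner reading $T$ samples, where
$$m\le K^{L-6k},\qquad T\le n^{k/(4w)}.$$

(a) Every event $\mathcal B$ determined by $\theta$ and the output satisfies $\mathbb P(\mathcal B)\le2Kn^2\,\mathbb P_0(\mathcal B)+1/n$.

(b) Every event $\mathcal B$ determined by the output alone satisfies $\mathbb P(\mathcal B)\le\mathbb P_0(\mathcal B)+2/n$.

The proof is in the Appendix.

**Remark 1.** Condition (G2) says that only nearly correct queries carry much information. Condition (G1) says that knowing a few cells does not help to extract it. The secret has only $nL\log_2K$ bits, whereas the memory bound is exponential in $L$.

## IV. The Proposed Algorithm

Our batch learner, `Replay-AC`, works in Model I under Assumption 2. It uses the pessimistic actor–critic scheme of [17]–[19]. Following the idea of [4], it tests Bellman errors on the regions where a linear function is large. On each such region, the corruption rates are still $\varepsilon_{\mathcal R}$ and $\varepsilon_{\mathcal Y}$.

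Let $\mathcal L(x)=\{f\in\mathcal L:\|f\|_\infty\le x\}$. Given $T\ge2$ stored samples $(s_t,a_t,\tilde r_t,\tilde s'_t)$ and $\delta\in(0,1)$, set
$$B=\frac{\sigma}{1-\gamma},\qquad\psi=\sigma\sqrt{\varepsilon_{\mathcal R}}+B\varepsilon_{\mathcal Y},\qquad H=\lceil T\log(3|\mathcal A|)\rceil,\qquad\iota=c_0d\log\frac H\delta,$$
where $c_0$ is a large universal constant.

• **Test regions.** Fix a sup-norm $(B/T)$-net of $\mathcal L(5B)$ with at most $(1+10T)^d$ elements. Each element $f$ defines a region $D=\{f>0\}$. Let $N_D$ count the samples with $(s_t,a_t)\in D$. Call $D$ *active* if $N_D\ge\iota$.

• **Clipped Bellman errors.** For an active region, put
$$\tau_D=\frac{\sigma}{\sqrt{\varepsilon_{\mathcal R}+\iota/N_D}},\qquad\beta_D=16\Big(\psi+B\sqrt{\iota/N_D}\Big),$$
$$\hat\Delta_D(Q,\nu)=\frac1{N_D}\sum_{t:(s_t,a_t)\in D}\Big[\mathrm{clip}_{[-\tau_D,\tau_D]}(\tilde r_t)+\gamma Q(\tilde s'_t,\nu)-Q(s_t,a_t)\Big].$$

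**Algorithm 1 (`Replay-AC`).** For $j=1,\dots,H$:

1. Set $\nu_j(a|s)\propto\exp\big(\sum_{i<j}Q_i(s,a)/(B\sqrt T)\big)$.
2. Let $Q_j$ minimize $Q(s_0,\nu_j)$ over those $Q\in\mathcal L(B)$ with $\hat\Delta_D(Q,\nu_j)\le\beta_D$ for all active $D$. Take $Q_j=0$ if there is no such $Q$.

Output the policy $\hat\nu=\nu_j$ for which $Q_j(s_0,\nu_j)$ is largest.

**Remark 2.** There are exponentially many regions, and we make no claim of computational efficiency. The learners in our lower bounds are also allowed unlimited computation.

## V. Main Results and Discussion

**Theorem 2 (Batching suffices).** In Model I, under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For every policy $\nu$, the output of Algorithm 1 satisfies
$$V^\nu(s_0)-V^{\hat\nu}(s_0)\le O\!\left(\frac{\sigma}{(1-\gamma)^2}\sqrt{\frac{C_\nu\,\iota}{T}}+\frac{\sigma\varepsilon_{\mathcal Y}}{(1-\gamma)^2}+\frac{\sigma\sqrt{\varepsilon_{\mathcal R}}}{1-\gamma}\right).$$

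**Theorem 3 (Batching is necessary in linear MDPs).** For every $\eta\in(0,1)$ there are $c,d_0>0$ with the following property. Let $\varepsilon\in(0,1/2)$, $d\ge d_0$, and
$$d^2\le C\le\exp\big(d^{\,c/\log(1/\varepsilon)}\big).$$
There is a family of two-state MDPs satisfying Assumptions 1 and 2, with common features and known rewards in $\{0,1\}$, each having an optimal policy of concentrability at most $C$.

In Model I with $\varepsilon_{\mathcal Y}=\varepsilon$ and $\varepsilon_{\mathcal R}=0$, consider any $m$-bit learner with
$$m\le C^{1-\eta},\qquad T\le d^{\,c\log C/\log(1/\varepsilon)}.$$
For some member of the family and some memoryless adversary, its output policy $\hat\nu$ satisfies, with probability at least $0.99$,
$$V^*(s_0)-V^{\hat\nu}(s_0)\ge\frac{\gamma}{8(1-\gamma)}.$$

**Theorem 4 (Batching is necessary in tabular MDPs).** For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $\varepsilon=1/K$ for a sufficiently large integer $K$. There are families of MDPs with arbitrarily many states, two actions, rewards in $\{-1,0,1\}$, and a uniform behavior policy satisfying Assumption 1, such that in Model II:

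(a) A learner that reads and stores at most $\lambda_{\min}^{-(1+\eta)}$ bits of data recovers $Q^*$ *exactly* with probability at least $0.99$. This holds for every member of the family and every adversary.

(b) Consider any $m$-bit learner with
$$m\le\lambda_{\min}^{-(1-\eta)},\qquad T\le|\mathcal S|^{\,c\log(1/\lambda_{\min})/\log(1/\varepsilon)}.$$
For some member and some adversary, its output satisfies $\|\hat Q-Q^*\|_\infty\ge1/2$ with probability at least $0.49$. This holds even if the learner chooses the actions.

Such families exist with $1/\lambda_{\min}\le|\mathcal S|^{1/c}$, and also with $1/\lambda_{\min}\ge\exp(|\mathcal S|^{1/6})$.

**Discussion.**

• **The memory exponent is sharp.** Fix $\gamma$. On the family of Theorem 3, Algorithm 1 attains error $O(\varepsilon)$ with $Cd\varepsilon^{-2}\operatorname{polylog}C$ samples and bits. This is at most $C^{1+\eta}$ once $C$ is a large enough power of $d$.

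For example, take $C=d^{100}$ and any small constant $\varepsilon$. Then $\tilde O(d^{101})$ samples and bits suffice. With $d^{99}$ bits, the error stays above a constant independent of $\varepsilon$ until $d^{\Omega(\log d)}$ samples have been read.

• **Corruption is the cause.** Without corruption, the family of Theorem 3 is learned exactly with $O(d\log d)$ samples and bits (Remark 3). The family of Theorem 4 is then learned with one bit of memory.

• **Model-based learners are covered.** Theorem 4 applies to learners that keep the full transition matrix, or counts of all subsequences of any constant length. It even applies to memories of size $\exp(|\mathcal S|^{\Omega(1)})$.

• **Scope.** We claim no lower bound for tabular MDPs in Model I, where the task splits into scalar estimation problems. Accordingly, the action set in Theorem 3 is large. The learner in Theorem 4(a) is tailored to its family, and the learners in part (b) are given the same knowledge.

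## VI. Main Analysis

### A. Proof of Theorem 2

Let $\Pi$ be the set of policies $\nu(a|s)\propto\exp G(s,a)$ with $G\in\mathcal L(H)$. It contains every iterate $\nu_j$.

For $Q\in\mathcal L(B)$ and $\nu\in\Pi$, write $\Delta=\mathcal T^\nu Q-Q$, and let $\bar\Delta_D$ be its average over the samples in $D$. Assumption 2 gives $\Delta\in\mathcal L(2B)$ and $Q^\nu\in\mathcal L(B)$. It also shows that $\mathcal L$ contains the constants, because $\sum_{s'}\mathcal P(s'|\cdot)=1$.

**Lemma 1.** With probability at least $1-\delta$:

(i) $T\lambda(D)\le\max\{2N_D,8\iota\}$ for every region $D$;

(ii) $|\hat\Delta_D(Q,\nu)-\bar\Delta_D|\le\beta_D$ for every active $D$, every $Q\in\mathcal L(B)$ and every $\nu\in\Pi$.

*Proof.* For a fixed region, (i) fails with probability at most $e^{-\iota}$ by the Chernoff bound.

For (ii), condition on all pairs $(s_t,a_t)$. Fix an active region and put $x=\iota/N_D\le1$. Each concentration bound below fails with probability at most $2e^{-\iota}$.

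By Bernstein's inequality, the fractions of corrupted rewards and corrupted next states in $D$ are at most $2(\varepsilon_{\mathcal R}+x)$ and $2(\varepsilon_{\mathcal Y}+x)$. Restoring the clean values therefore changes $\hat\Delta_D$ by at most
$$4\sigma\sqrt{\varepsilon_{\mathcal R}+x}+4B(\varepsilon_{\mathcal Y}+x).$$

Clipping changes each clean mean reward by at most $\sigma^2/\tau_D=\sigma\sqrt{\varepsilon_{\mathcal R}+x}$. By Bernstein's inequality, the average clipped clean reward deviates from its mean by at most $\sigma\sqrt{2x}+\frac43\tau_Dx\le3\sigma\sqrt x$.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence the functions $Q(\cdot,\nu)$ have a sup-norm $(B/T)$-net of size at most $(1+4T)^d(1+8HT)^d$. Hoeffding's inequality on this net bounds the deviation of the clean next-state average by $B\sqrt{2x}+2B/T$.

Since $1/T\le x$ and $\sigma\le B$, these terms sum to at most $\beta_D$. A union bound over regions and net points finishes the proof when $c_0$ is large. ∎

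**Lemma 2.** On the event of Lemma 1, suppose $Q\in\mathcal L(B)$ and $\nu\in\Pi$ pass all active tests. Then every distribution $\rho\le C\lambda$ satisfies
$$\mathbb E_\rho\Delta\le32\psi+2B/T+100B\sqrt{C\iota/T}.$$

*Proof.* Put $x_0=32\psi+2B/T$. We claim that, for every $x>0$,
$$\lambda(\Delta>x_0+x)\le\frac{2048B^2\iota}{Tx^2}.\tag{3}$$
We may assume $x_0+x<2B$. Choose a net element within $B/T$ of $\Delta-x_0-x+B/T$. Its region $D$ contains $\{\Delta>x_0+x\}$, and $\Delta>32\psi+x$ throughout $D$.

If $D$ is active, then $32\psi+x<\bar\Delta_D\le2\beta_D$. This gives $N_D\le1024B^2\iota/x^2$. The same bound holds if $D$ is inactive, since $x\le2B$. Lemma 1(i) now gives (3).

With $A=B\sqrt{2048C\iota/T}$, we conclude that
$$\mathbb E_\rho\Delta\le x_0+\int_0^\infty\min\{1,A^2/x^2\}\,dx=x_0+2A.\qquad∎$$

*Proof of Theorem 2.* Work on the event of Lemma 1. The function $Q^{\nu_j}$ has zero Bellman error, so it is feasible in round $j$. Thus $Q_j(s_0,\nu_j)\le V^{\nu_j}(s_0)$. It follows that $V^{\hat\nu}(s_0)$ is at least the average of $Q_j(s_0,\nu_j)$ over $j$.

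Telescoping along a trajectory of $\nu$ gives
$$(1-\gamma)\big[V^\nu(s_0)-Q_j(s_0,\nu_j)\big]=\mathbb E_{\rho^\nu}\big[\mathcal T^{\nu_j}Q_j-Q_j\big]+\mathbb E_{\rho^\nu}\big[Q_j(s,\nu)-Q_j(s,\nu_j)\big].$$
Lemma 2, with $C=C_\nu$, bounds the first term.

Exponential weights with rate $\alpha$ and gains in $[-B,B]$ has regret at most $\alpha^{-1}\log|\mathcal A|+\alpha HB^2/2$ over $H$ rounds [20, Theorem 2.2]. Apply this at each state with $\alpha=1/(B\sqrt T)$. The second term then averages to at most $2B/\sqrt T$. Averaging over $j$ and dividing by $1-\gamma$ proves the theorem. ∎

### B. Proof of Theorem 3

**Parameters.** Set
$$w=\lceil10/\eta\rceil,\quad K=10^w,\quad r=\lceil w\log(2/\varepsilon)\rceil,\quad n=\lfloor d^{1/(2r)}\rfloor,\quad c=\frac1{100w^3\log K}.$$
Let $L=wk$ be the largest multiple of $w$ with $4K^L\le C$.

We have $w\le r\le3w\log(1/\varepsilon)$, so the upper bound on $C$ gives $d^{1/(2r)}\ge(\log C)^5$. Thus $n\to\infty$ as $d\to\infty$, uniformly in $\varepsilon$. For large $d$,
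$$L\le\log C\le n^{1/4},\qquad K^L\ge C/(4K^w)\ge d^{3/2}\ge n^{3w}.$$
This verifies (1). Moreover,
$$K^{L-6k}\ge C^{1-\eta},\qquad\frac{k}{4w}\log n\ge\frac{\log C}{8w^2\log K}\cdot\frac{\log d}{4r}\ge\frac{c\log C\log d}{\log(1/\varepsilon)}.$$
So every learner in Theorem 3 meets the limits of Theorem 1.

**The MDPs.** The states are $0$ and $1$, and the reward equals the current state. The actions are the queries $z$, and $\mu$ is uniform. For a secret $\theta$, define
$$\mathcal P_\theta(1|s,z)=\frac12+\frac{f(e)}4,\qquad f(e)=\Big(1-\frac{|e|}L\Big)^r.$$

Let $\varphi(z)\in\mathbb R^{LnK}$ equal $1/L$ in the coordinates $(h,i_h,c_h)$ and zero elsewhere. Let $v_\theta$ be the indicator vector of the coordinates $(h,i,\theta(h,i))$. Then $f(e)=\langle\varphi(z)^{\otimes r},v_\theta^{\otimes r}\rangle$. Assumption 2 therefore holds with
$$\phi(s,z)=(1,s,\varphi(z)^{\otimes r}).$$
The dimension is $2+(LnK)^r\le n^{2r}\le d$, and we pad with zeros.

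All transition probabilities lie in $[1/4,3/4]$, so Assumption 1 holds and $\pi\ge1/4$. Since $e$ is uniform under $\mu$, the distribution $\pi$ does not depend on $\theta$. The uniform policy on $\{z:e=0\}$ is optimal and has concentrability at most $4K^L\le C$.

**The adversary.** As in moment-matching constructions from robust statistics [21], the adversary erases the low-degree part of the signal.

**Lemma 3.** There is a rare signal $g$ with $\|g-f\|_\infty\le\varepsilon$.

*Proof.* Let $f_+=f\,\mathbf 1\{|e|\le k\}$. Then $0\le f-f_+\le(1-1/w)^r\le\varepsilon/2$. Define
$$g=f_+-\sum_{|\xi|<k}\hat f_+(\xi)\chi_\xi.$$
This function is real and satisfies (G1).

At most $2^LK^k$ vectors have weight at most $k$. Hence $|\hat f_+(\xi)|\le2^LK^{k-L}$, and
$$\|g-f_+\|_\infty\le4^LK^{2k-L}\le K^{3k-L}\le1/d\le\varepsilon/2.$$
Here we used $K^L\ge d^{3/2}$, $k\le L/10$, and $d\ge n^{2r}\ge2/\varepsilon$. Finally,
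$$|g(e)|\le\mathbf 1\{|e|\le k\}+4^LK^{2k-L}\le5^LK^{2k-|e|},$$
which is (G2). ∎

*Proof of Theorem 3.* Whenever it may corrupt, the adversary reports next state $1$ with probability
$$\frac12+\frac{f(e)}4+\frac{g(e)-f(e)}{4\varepsilon}\in[0,1].$$
The observed next state then equals $1$ with probability $1/2+g(e)/4$. This is (2) with $\mathsf p$ uniform on $\{0,1\}$ and $u(y)=y-1/2$. The current states and rewards are independent of the secret, actions and observed next states, so we absorb them into the seed. Theorem 1 applies.

Every policy $\nu$ satisfies
$$V^*(s_0)-V^\nu(s_0)=\frac{\gamma}{4(1-\gamma)}\,\mathbb E_{\rho^\nu}[1-f].$$
Let $\mathcal B$ be the event that $\hat\nu(\{z:|e|\le k\}\mid s)>1/4$ for some state $s$. Outside $\mathcal B$, we have $\mathbb E_{\rho^{\hat\nu}}f\le1/4+\varepsilon/2\le1/2$, which gives the claimed loss.

Under $\mathbb P_0$, the output is independent of $\theta$. Markov's inequality and (1) give
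$$\mathbb P_0(\mathcal B)\le8\cdot2^LK^{k-L}\le8n^{-24}.$$
By Theorem 1(a), $\mathbb P(\mathcal B)\le2/n\le0.01$. The same bound therefore holds conditionally on at least one secret. ∎

**Remark 3.** Suppose there is no corruption. For each triple $(h,i,c)$, average the next state over the samples with $(i_h,c_h)=(i,c)$. The expectation at $c=\theta(h,i)$ exceeds all the others by at least $L^{-r}/4$. Since $nKL^{2r}\le d$, these counters recover $\theta$ with high probability from $O(d\log d)$ samples, using $O(d\log d)$ bits.

### C. Proof of Theorem 4

Let $w=\lceil10/\eta\rceil$ and $K\ge10^w$. Take $n$ large and any $k$ satisfying (1). Put $\vartheta=1/(K-1)$.

**The MDPs.** A member of the family is indexed by a secret $\theta$ and a bit $b$. Its states are:

- a hub $o$, where the trajectory starts;
- layer states $(h,i,c)\in[L]\times[n]\times\mathbb Z_K$;
- three final states $x_0,x_1,x_\star$.

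A layer state is *marked* if $c=\theta(h,i)$. Transitions do not depend on the action $a\in\{0,1\}$:

1. The hub stays put with probability $1/2$. Otherwise an *episode* starts in layer $1$. Its first state is uniform among marked states with probability $\vartheta^L$, and uniform among unmarked states otherwise.
2. For $h<L$, a marked state moves to a uniform marked state of the next layer. An unmarked state moves to a uniform unmarked one.
3. After layer $L$, a fair bit $j$ is drawn. If the episode is marked and $j=b$, the chain moves to $x_\star$ with probability $1/4$. In all other cases it moves to $x_j$.
4. Each final state returns to the hub.

The reward is $-1$ at the hub and $0$ in the layers. It is $\mathbf 1\{a=j\}$ at $x_j$ and $\mathbf 1\{a=b\}$ at $x_\star$. Thus the actions and rewards reveal the episode boundaries and each bit $j$.

The three final states have the same optimal value. Consequently $Q^*$ depends only on $b$, and its two possible values are at $\ell_\infty$-distance $1$. Without corruption, one visit to $x_\star$ reveals $b$.

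Assumption 1 holds, and a full cycle lasts $L+3$ steps on average. The marked states are the rarest, so $1/\lambda_{\min}=2n(L+3)(K-1)^L$. By (1),
$$K^{L-k}\le1/\lambda_{\min}\le K^{L+k},\qquad n\le|\mathcal S|\le n^2.\tag{4}$$

**Lemma 4 (A batch reveals $b$).** Let $A=nL\log K+\log n$ and $E=\lceil40AK^L\rceil$. Against every adversary, $b$ can be recovered from $E$ episodes with probability at least $1-2/n$.

*Proof.* A candidate $(\theta',b')$ *selects* an episode if, for every $h$, its $h$-th reading is a $\theta'$-marked state of layer $h$. A selected episode is a *hit* if its final reading is $x_\star$ and $j=b'$. Give the candidate the score
$$X=\mathbf 1\{\text{hit}\}-0.01\cdot\mathbf 1\{\text{selected}\}$$
for that episode. Output the bit of a candidate with the largest total score. Expectations of single-episode scores below are conditional on the history up to the end of the previous episode.

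If $b'\ne b$, a hit requires a corruption at the final step. Given selection, this has probability at most $\varepsilon$. Since $\exp(-0.01)(1+2\varepsilon)\le1$, we have $\mathbb E\exp(X)\le1$. A union bound shows that some such candidate reaches total score $A$ with probability at most $K^{nL}\exp(-A)=1/n$.

For the true candidate, let $\rho$ be the conditional probability that the episode is marked and selected. A marked episode with no corruptions in the layers is selected, so
$$\rho\ge\vartheta^L(1-\varepsilon)^L=\varepsilon^L.$$
Selecting an unmarked episode requires $L$ corruptions. Hence selection has probability at most $2\rho$, while a hit has probability at least $\rho(1-\varepsilon)/8$. Therefore
$$\mathbb E\exp(-X)\le1+0.021\rho-0.078\rho\le\exp(-K^{-L}/20).$$
The true total score is thus at most $A$ with probability at most $\exp(A-EK^{-L}/20)\le1/n$. ∎

**Lemma 5 (Hiding the marked episodes).** There is an adversary under which the observed episodes are i.i.d. samples of the form (2) with a rare signal. The label law $\mathsf p$ does not depend on $b$.

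*Proof.* The adversary leaves the hub and the coordinates $h,i$ unchanged. The $L$ layer readings then form a query $z$, whose indices are uniform. Let $e$ be its error vector, and put
$$\omega_h=\vartheta^{\,L-h+2|(e_1,\dots,e_h)|},\qquad0\le h\le L.$$

*Layers.* In a marked episode, the adversary uses every opportunity to display a uniform nonzero error. In an unmarked episode, it displays error $e_h=0$ with overall probability
$$\frac1K\cdot\frac{1-\omega_{h-1}/\vartheta}{1-\omega_{h-1}},$$
and otherwise leaves the reading unchanged. This probability lies in $[0,\varepsilon]$ because $\omega_{h-1}\le\vartheta$, so the rule is admissible.

In a marked episode, error $0$ has probability $1/(K\vartheta)$, and each nonzero error has probability $\vartheta/K$. In an unmarked episode, each nonzero error has probability
$$\frac1K\cdot\frac{1-\vartheta\omega_{h-1}}{1-\omega_{h-1}}.$$
Induction on $h$ now gives
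$$\Pr(\text{marked},e_1,\dots,e_h)=K^{-h}\omega_h,\qquad\Pr(\text{unmarked},e_1,\dots,e_h)=K^{-h}(1-\omega_h).$$
So $z$ is uniform, and given $z$ the episode is marked with probability $\vartheta^{2|e|}$.

*Final step.* Define $g(e)=(-\vartheta)^{|e|}$. This is a product of $L$ mean-zero functions, one per coordinate, so (G1) holds. Condition (G2) follows from $\vartheta\le2/K$.

Given $z$ and $j$, the true final state is $x_\star$ with probability
$$P_{\rm true}=\tfrac14\mathbf 1\{j=b\}\,\vartheta^{2|e|}.$$
The adversary will display $x_\star$ with probability
$$P_{\rm shown}=\frac\varepsilon2+\mathbf 1\{j=b\}\Big(\frac14-\frac\varepsilon2\Big)g(e).$$
If $j=b$ and $e=0$, both probabilities equal $1/4$. In every other case,
$$P_{\rm true}\le\varepsilon/4\le P_{\rm shown}\le3\varepsilon/4.$$
The adversary can therefore replace $x_j$ by $x_\star$ with probability $(P_{\rm shown}-P_{\rm true})/(1-P_{\rm true})\in[0,\varepsilon]$.

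Let the label record $j$ and whether $x_\star$ is displayed. Under $\mathsf p$, the bit $j$ is fair, and $x_\star$ is displayed independently with probability $\varepsilon/2$. Then (2) holds with
$$u=\mathbf 1\{j=b\}\Big(\frac14-\frac\varepsilon2\Big)\cdot\begin{cases}2/\varepsilon&\text{if }x_\star\text{ is displayed},\\-1/(1-\varepsilon/2)&\text{otherwise},\end{cases}$$
and $|u|\le K/2$. ∎

*Proof of Theorem 4.* (a) By Chebyshev's inequality for the hub waiting times, $(L+5)E$ steps contain $E$ episodes with probability at least $1-1/(2E)$. Storing these steps takes at most $n^3K^L\le K^{L+k}$ bits. By (4), this is at most $\lambda_{\min}^{-(1+\eta)}$. Lemma 4 recovers $b$, and hence $Q^*$.

(b) Take $c=1/(16w^2)$. By (4), the learner meets the limits of Theorem 1. Use the adversary of Lemma 5, and absorb the hub waiting times and action randomness into the seed.

Given its memory and the sample $(z,y)$, the learner's whole episode can be simulated, even if it chooses the actions. It is thus an $m$-bit learner on at most $T$ samples.

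Let $\mathcal B_b$ be the event that its output is at distance less than $1/2$ from the $Q^*$ belonging to $b$. The events $\mathcal B_0$ and $\mathcal B_1$ are disjoint, and the null law is the same for both bits. By Theorem 1(b), the success probability averaged over $(\theta,b)$ is at most $1/2+2/n$.

Finally, the smallest $k$ allowed by (1) gives $1/\lambda_{\min}\le n^{8w}\le|\mathcal S|^{1/c}$. The largest gives $L=\Theta(n^{1/4})$ and $|\mathcal S|=\Theta(n^{5/4})$, so $1/\lambda_{\min}\ge\exp(|\mathcal S|^{1/6})$ for large $n$. ∎

## VII. Conclusion

Batching preserves a coverage-free corruption bias in linear MDPs. In that setting, and in tabular MDPs observed through a corrupted sensor, a substantially smaller summary costs superpolynomially many samples. Open questions include the best sample complexity achievable with $\operatorname{poly}(d)$ memory over all linear MDPs, and the effect of allowing several passes over the data.

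## Appendix: Proof of Theorem 1

Following [6]–[8], we stop the analysis when a likelihood ratio becomes large, and show that memory states that cause this for many secrets are very unlikely. The new difficulty is that one sample can change a likelihood ratio by a constant factor. We show that, after averaging over a suitable set of secrets, only a few samples can do so, and we discount those samples.

Both claims are preserved by averaging over the seed, so fix it. Throughout, $n$ is large in terms of $w$ and $K$. Write $\mathbb E_\theta$ for the uniform average over secrets, and $\mathbb E_G$ for the uniform average over a set $G$ of secrets. Set
$$p=K^{5k-L},\quad\Lambda=2Kn^2,\quad q=\frac1{K\Lambda p},\quad\alpha=n^{-k/(2w)},\quad j_0=\frac k2\log_Kn.$$
For a set $J$ of cells, call a query *$J$-exceptional* if at least $k$ of its cells lie in $J$. Otherwise call it *$J$-ordinary*.

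The first lemma uses the density-restoring argument of [22].

**Lemma 6.** Let $G_0$ be a set of secrets of measure at least $\alpha$. There are $G\subseteq G_0$ of measure at least $n^{-k/2}$ and a set $J$ of at most $j_0$ cells such that
$$\mathbb E_G|g(e(\theta,z))|\le p\quad\text{for every $J$-ordinary query }z.$$
Moreover, $|\hat g(\xi)|\le p$ for all $\xi$.

*Proof.* Choose a maximal set $J$ on which some assignment has probability at least $K^{-(1-1/w)|J|}$ under the uniform law on $G_0$. The empty set qualifies, so such a $J$ exists. Let $G$ consist of the secrets in $G_0$ with that assignment. Then
$$\alpha K^{-(1-1/w)|J|}\le\Pr(G)\le K^{-|J|}.$$
This gives $K^{|J|}\le\alpha^{-w}=n^{k/2}$. Hence $|J|\le j_0$ and $\Pr(G)\ge\alpha^w=n^{-k/2}$.

By maximality, any assignment to a set $I$ of cells disjoint from $J$ has probability at most $K^{-(1-1/w)|I|}$ under $G$. For an ordinary query,
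$$K^{L-|e|}\le K^k\sum_IK^{|I|}\,\mathbf 1\{\text{all guesses on }I\text{ are correct}\},$$
where $I$ ranges over subsets of the query's cells outside $J$. Therefore $\mathbb E_GK^{L-|e|}\le2^LK^{2k}$. By (G2) and $10^L\le K^k$,
$$\mathbb E_G|g|\le10^LK^{4k-L}\le p.$$
The same calculation for the set of all secrets, with $J=\emptyset$, gives $|\hat g(\xi)|\le\mathbb E_\theta|g|\le p$. ∎

**Lemma 7.** For every real function $F$ of the secret and a uniform query $z$,
$$\mathbb E_z\big(\mathbb E_\theta[F(\theta)g(e(\theta,z))]\big)^2\le p^2n^{-k}\,\mathbb E_\theta F^2.$$

*Proof.* Let $\xi^i$ be the array with entry $\xi_h$ in cell $(h,i_h)$ and zeros elsewhere. The inner expectation equals
$$\sum_\xi\hat g(\xi)\hat F(\xi^i)\chi_\xi(c).$$
By Parseval's identity in $c$, the left side of the claim is $\mathbb E_i\sum_\xi|\hat g(\xi)|^2|\hat F(\xi^i)|^2$.

A given array has the form $\xi^i$ for at most one $\xi$, and then for a fraction $n^{-|\xi|}$ of the index vectors $i$. Now apply (G1), the bound $|\hat g|\le p$, and Parseval's identity for $F$. ∎

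Call a sequence of queries *spread* if, for every $J$ with $|J|\le j_0$, it has at most $1+2\log_Kn$ queries that are $J$-exceptional.

**Lemma 8.** Under either law, $z_1,\dots,z_T$ is spread with probability at least $1-n^{-k/2}$.

*Proof.* Fix $J$. Since $j_0\le n^{1/4}\log n$, a query is exceptional with probability at most
$$\binom Lk(j_0/n)^k\le(2^wj_0/n)^k\le n^{-2k/3}.$$
Also $Tn^{-2k/3}\le n^{-k/2}$. A union bound over sets of times shows that there are more than $1+2\log_Kn$ exceptional queries with probability at most $n^{-k/2-2j_0}$. There are at most $(nL+1)^{j_0}\le n^{2j_0}$ choices of $J$. ∎

**Truncated likelihood ratios.** Set $W_0=\Phi_0=1$, and define recursively
$$W_t^+=W_{t-1}\,\ell_\theta(z_t,y_t)\,\mathbf 1\{z_1,\dots,z_t\text{ is spread}\},\qquad\Phi_t^+=\mathbb E_0[W_t^+\mid M_t,\theta],$$
$$W_t=W_t^+\,\mathbf 1\{\Phi_t^+\le\Lambda\},\qquad\Phi_t=\mathbb E_0[W_t\mid M_t,\theta]\le\Lambda.$$
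We view $\Phi_t$ and $\Phi_t^+$ as functions of a memory state and a secret.

Let $\mathcal E_t$ be the event that none of these indicators has vanished by time $t$. Then $W_t$ is $\mathbf 1_{\mathcal E_t}$ times the likelihood ratio of the first $t$ samples. In particular,
$$\mathbb P(\mathcal B\cap\mathcal E_T)=\mathbb E_0[W_T\mathbf 1_{\mathcal B}].\tag{5}$$

Under $\mathbb P_0$, the $t$-th sample is independent of $\theta$ and the past. Also, $M_t$ is a function of that sample and $M_{t-1}$. Thus, if $X$ depends on $\theta$ and the first $t-1$ samples, and $X'$ depends on $(\theta,z_t,y_t)$, then
$$\mathbb E_0[XX'\mid M_t,\theta]=\mathbb E_0\big[\mathbb E_0[X\mid M_{t-1},\theta]\,X'\mid M_t,\theta\big].\tag{6}$$
This implies $\Phi_t^+\le K\Lambda$.

Call a memory state $v$ *heavy at time $t$* if $\{\theta:\Phi_t^+(v,\theta)>\Lambda\}$ has measure at least $\alpha$.

**Lemma 9.** If $v$ is heavy at time $\tau\le T$, then $\mathbb P_0(M_\tau=v)\le\exp(1-q)$.

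*Proof.* Apply Lemma 6 to $\{\theta:\Phi_\tau^+(v,\theta)>\Lambda\}$, obtaining fixed sets $G$ and $J$. Let $R_t$ count the $J$-exceptional queries up to time $t$. Define
$$\bar\Phi_t=\mathbb E_0[W_tK^{-R_t}\mid M_t,\theta]\in[0,\Lambda],\qquad F_t(M_t)=\mathbb E_G\bar\Phi_t(M_t,\theta).$$
Define $F_t^+$ in the same way from $W_t^+$. Then $F_0=1$ and $F_t\le F_t^+$.

On an exceptional query, the extra factor $K^{-1}$ offsets $\ell_\theta\le K$. Hence
$$W_t^+K^{-R_t}\le W_{t-1}K^{-R_{t-1}}\big(1+\mathbf 1\{z_t\text{ ordinary}\}\,g(e(\theta,z_t))\,u(y_t)\big).$$
Apply (6) and average over $\theta\in G$. Since the samples are independent of $\theta$ under $\mathbb P_0$, we obtain
$$F_t^+(M_t)\le\mathbb E_0[F_{t-1}(M_{t-1})+X_t\mid M_t],$$
where
$$X_t=\mathbf 1\{z_t\text{ ordinary}\}\,u(y_t)\,\mathbb E_G\big[\bar\Phi_{t-1}(M_{t-1},\theta)\,g(e(\theta,z_t))\big].$$

Given $M_{t-1}$, the variable $X_t$ has mean zero. Lemma 6 gives $|X_t|\le K\Lambda p=1/q$. Lemma 7, applied to $\bar\Phi_{t-1}\mathbf 1_G/\Pr(G)$, gives
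$$\mathbb E_0[(qX_t)^2\mid M_{t-1}]\le n^{-k}/\Pr(G)\le n^{-k/2}.$$
By Jensen's inequality and the bound $\exp(x)\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_0\exp(qF_t^+)\le(1+n^{-k/2})\,\mathbb E_0\exp(qF_{t-1}).$$
Since $T\le n^{k/2}$, iteration gives $\mathbb E_0\exp(qF_\tau^+)\le\exp(q+1)$.

Whenever $W_\tau^+>0$, the queries are spread, so $K^{R_\tau}\le Kn^2=\Lambda/2$. Therefore
$$F_\tau^+(v)\ge\frac2\Lambda\,\mathbb E_G\Phi_\tau^+(v,\theta)>2.$$
Markov's inequality finishes the proof. ∎

**Truncation is unlikely.** By (1), $q\ge nK^{L-6k}/(2K^2)$. For large $n$, this exceeds both $2m+2$ and $k\log n$. There are at most $2^m$ memory states, so Lemma 9 gives
$$\mathbb P_0(M_t\text{ is heavy})\le2^m\exp(1-q)\le\exp(-q/2)\le\alpha.$$
The secret is independent of $M_t$ under $\mathbb P_0$, so $\mathbb P_0(\Phi_t^+>\Lambda)\le2\alpha$. Together with Lemma 8, this yields
$$\mathbb P(\mathcal E_T^c)\le n^{-k/2}+\sum_{t\le T}\mathbb E_0\big[\Phi_t^+\mathbf 1\{\Phi_t^+>\Lambda\}\big]\le n^{-k/2}+2TK\Lambda\alpha\le\frac1n.\tag{7}$$
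The last step uses $T\alpha\le n^{-k/(4w)}$ and $k\ge3\log_Kn\to\infty$.

**Proof of (a).** The event $\mathcal B$ is determined by $(M_T,\theta)$. By (5) and (7),
$$\mathbb P(\mathcal B)\le\mathbb E_0[\Phi_T\mathbf 1_{\mathcal B}]+1/n\le\Lambda\,\mathbb P_0(\mathcal B)+1/n.$$

**Proof of (b).** We use a hybrid argument, as in [12]. Let $h_t(v)\in[0,1]$ be the probability of $\mathcal B$ when the learner is in state $v$ after step $t$ and then reads null samples. Put $A_t=\mathbb E_0[W_th_t(M_t)]$. Then $A_0=\mathbb P_0(\mathcal B)$ and $A_T=\mathbb P(\mathcal B\cap\mathcal E_T)$.

Since $W_t\le W_{t-1}\ell_\theta(z_t,y_t)$, identity (6) gives
$$A_t-A_{t-1}\le\mathbb E_0\Big[h_t(M_t)\,u(y_t)\,\mathbb E_\theta\big[\Phi_{t-1}(M_{t-1},\theta)\,g(e(\theta,z_t))\big]\Big].$$
By Lemma 7 and the Cauchy–Schwarz inequality, the right side is at most $K\Lambda p\,n^{-k/2}\le n^{-k/2}$. Summing over $t$ and using (7) gives $\mathbb P(\mathcal B)\le\mathbb P_0(\mathcal B)+2/n$. ∎
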